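\documentclass[12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\tN}{\tilde N}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\begin{frontmatter}

\title{The Exact Width that Almost Surely Rules Out Counterexamples to the Extreme Learning Machine with a Non-polynomial Analytic Activation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An Extreme Learning Machine (ELM) with $N$ random hidden nodes and a non-polynomial analytic activation almost surely interpolates any fixed $N$ samples with distinct inputs. A counterexample in exact arithmetic must therefore depend on the weights, and we determine when one exists. For $N\ge2$ inputs in $\R^n$ and independent nodes with a common density, there is almost surely no counterexample if and only if the width is at least $(n+1)N$. There are exactly three exceptions: exponentials, Gaussians and multiquadrics when $N=2$, and $1/(1+t^2)$ when $n=1$. We find the threshold in these cases too. Below the threshold, an open set of hidden layers has counterexamples for every non-polynomial $C^\infty$ activation. If the activation is also periodic and the inputs are unrestricted, almost every hidden layer has one.
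\end{abstract}

\end{frontmatter}

\section{Introduction}

The Extreme Learning Machine of Huang, Zhu and Siew \cite{Huang06} trains a network with one hidden layer by drawing the hidden nodes at random and solving a linear system for the output weights. Its theoretical basis is the claim that, with probability one, $N$ random nodes can learn $N$ arbitrary distinct samples.

Perfilieva, Madrid, Ojeda-Aciego, Artiemjew and Niemczynowicz \cite{PMOAN} examined this claim. They objected to its proof, proposed a dataset as a counterexample, and proved a corrected statement: for fixed linearly independent inputs and a suitable $C^1$ activation, the hidden layers that fail form a set with empty interior. They also warned against treating an event of probability zero as impossible.

This warning has real content, because the hidden layer is chosen without regard to the data and there are uncountably many datasets. For a non-polynomial analytic activation, each single dataset is learned almost surely; see Nguyen and Hein \cite{NH} and Holzm\"uller \cite{Hol}. Yet the layer that has been drawn may fail on some other dataset. The purpose of this article is to find the number of nodes from which on, almost surely, no such dataset exists.

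An upper bound is known. A dimension count shows that $(n+1)N$ nodes suffice for $N$ inputs in $\R^n$. This is the argument of Sontag \cite{Sontag} and of the finite witness theorem of Amir, Gortler, Avni, Ravina and Dym \cite{Amir}, which is the closest earlier work. For even $N$, our question is equivalent to injectivity on signed measures with at most $N/2$ atoms, and \cite{Amir} states the upper bound $(n+1)N+1$ and the lower bound $(n+1)N/2$, the latter for every choice of weights. In related identification problems, bounds of this type are essentially attained by specially chosen analytic families \cite{Sontag,Sarangi}, but such examples do not decide what happens for a given activation. A layer without counterexamples is also an $N$-regular map in the sense of Borsuk, so topological lower bounds apply. These cannot reach the dimension count, since $N$-regular maps $\R^n\to\R^{(n+1)(N-1)}$ exist \cite{BJJM}.

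We determine the threshold exactly for every non-polynomial analytic activation, every $n\ge1$ and every $N\ge2$. It does not depend on the density of the nodes, or on the open set in which the inputs may vary. It equals $(n+1)N$ apart from an explicit list of exceptions. The shape of the answer recalls the Alexander--Hirschowitz theorem on polynomial interpolation \cite{AH}. From that subject we borrow two ideas: computing a dimension on a tangent space, as in Terracini's lemma, and specializing to a degenerate configuration. The main work is to carry this out for an arbitrary activation.

The paper is organized as follows. Section~\ref{sec:prelim} fixes the notation and states the main theorem. Section~\ref{sec:counter} constructs counterexamples for an open set of hidden layers. Section~\ref{sec:random} shows that a random layer does not avoid them, and Section~\ref{sec:upper} proves the matching upper bounds. Section~\ref{sec:relation} draws the consequences for the results of \cite{PMOAN}, and Section~\ref{sec:concl} concludes.

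\section{Preliminary definitions and statement of the threshold}\label{sec:prelim}

Throughout, $n\ge1$ and $N\ge2$. A \emph{node} is a pair $a=(w,b)\in\R^n\times\R$, and a \emph{hidden layer} is a tuple of $\tN$ nodes $a_i=(\mathbf w_i,b_i)$. Given an activation $g\colon\R\to\R$ and distinct inputs $X=(x_1,\dots,x_N)$ in $\R^n$, the hidden layer output matrix is
\[
\mathbf H=\bigl(g(\mathbf w_i\cdot x_j+b_i)\bigr)_{j\le N,\ i\le\tN}.
\]
We call $X$ a \emph{counterexample} for the layer if $\operatorname{rank}\mathbf H<N$. In that case the ELM system $\mathbf H\boldsymbol\beta=\mathbf T$ is unsolvable for almost every target matrix $\mathbf T$. Otherwise it is solvable for every $\mathbf T$.

Let $\X$ be a nonempty open set of $N$-tuples of distinct inputs. We denote by $W(\X)\subseteq\R^{(n+1)\tN}$ the set of layers with a counterexample in $\X$. It is $\sigma$-compact, hence measurable. For comparison, we recall the result for a single tuple.

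\medskip\noindent\textbf{Theorem} \cite[Theorem 1]{PMOAN}. \emph{Let $g\in C^1$ have countably many critical points, let $x_1,\dots,x_N$ be linearly independent, and let $\tN=N$. Then the layers for which $\mathbf H$ is singular form a set with empty interior.}
\medskip

Replacing $g(t)$ by $Ag(\lambda t+\tau)$, with $A\lambda\ne0$, only rescales $\mathbf H$ and changes the nodes by an invertible affine map. Up to such a replacement, we call $g$
\begin{itemize}
\item \emph{exponential} if $g(t)=e^t$;
\item \emph{Gaussian} if $g(t)=e^{t^2}$ or $g(t)=e^{-t^2}$;
\item \emph{multiquadric} if $g(t)=(1+t^2)^\gamma$ with $\gamma\in\R\setminus\{0,1,2,\dots\}$.
\end{itemize}
The multiquadric with $\gamma=-1$ is the \emph{Cauchy} activation. We always use these normal forms. Define
\[
\nu=\nu(g,n,N)=
\begin{cases}
N & g\text{ exponential},\ n=1,\\
n+1 & g\text{ exponential},\ N=2,\\
(n+1)N-n & g\text{ exponential},\ n\ge2,\ N\ge3,\\
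2n+1 & g\text{ Gaussian or multiquadric},\ N=2,\\
2N-1 & g\text{ Cauchy},\ n=1,\\
(n+1)N & \text{in all other cases.}
\end{cases}
\]

\begin{theorem}\label{thm:main}
Let $g$ be real analytic on $\R$ and not a polynomial. Let the $\tN$ nodes be independent with a common absolutely continuous law $\mu$ on $\R^{n+1}$. Then, for every nonempty open set $\X$ of $N$-tuples of distinct inputs,
\[
\Pr\bigl(W(\X)\bigr)=0\quad\Longleftrightarrow\quad \tN\ge\nu(g,n,N).
\]
If $\tN<\nu$, the supremum of $\Pr(W(\X))$ over all such laws $\mu$ is $1$.
\end{theorem}

In particular, the threshold is $(n+1)N$ for the logistic sigmoid, $\tanh$, softplus, GELU and the sine.

For a variable node $a=(w,b)$ with $w=(w_1,\dots,w_n)$, we write
\[
t_j=w\cdot x_j+b,\qquad F_{X,c}(a)=\sum_{j=1}^Nc_j\,g(t_j)\quad(c\in\R^N).
\]
Thus $X$ is a counterexample exactly when all the nodes are zeros of $F_{X,c}$ for some $c\ne0$. Gradients are taken with respect to $a$. We shall often use that a nonzero analytic function on a connected analytic manifold vanishes only on a null set.

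\section{Counterexamples for an open set of hidden layers}\label{sec:counter}

In this section the activation is only assumed to be infinitely differentiable, as in \cite{Huang06}.

\begin{theorem}\label{thm:smooth}
Let $g\in C^\infty(\R)$ be non-polynomial, let $\Omega\subseteq\R^n$ be open and nonempty, and let $\tN<\nu(g,n,N)$. Then the layers with a counterexample in $\Omega^N$ form a set with nonempty interior. If $N\le n$, this remains true when the inputs are required to be linearly independent.
\end{theorem}

\subsection{Reduction to a rank condition}

Let $\Psi_X(a)\in\R^{(n+1)N}$ be the vector with entries
\[
g(t_j),\qquad w_k\,g'(t_j)\qquad(1\le j\le N,\ 1\le k\le n),
\]
and let $U_X$ be the space of functions of $a$ spanned by these entries.

\begin{lemma}\label{lem:ift}
Let $X\in\X$ and let all entries of $c$ be nonzero. If $a_1,\dots,a_{\tN}$ are zeros of $F_{X,c}$ and the vectors $\Psi_X(a_i)$ are linearly independent, then $(a_1,\dots,a_{\tN})$ is an interior point of $W(\X)$.
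\end{lemma}

\begin{proof}
Up to nonzero column factors, the Jacobian of $(c,X)\mapsto(F_{X,c}(a_i))_i$ has rows $\Psi_X(a_i)$, so it is surjective. By the implicit function theorem, the equations $F_{X,c}(a_i)=0$ have a nearby solution after any small change of the nodes.
\end{proof}

A \emph{certificate of rank $r$} is a triple $(X,c,Z)$ such that
\begin{itemize}
\item $Z$ is a nonempty, connected, relatively open subset of $\{F_{X,c}=0\}$;
\item $\nabla F_{X,c}$ and $g(t_1)$ vanish nowhere on $Z$;
\item the restrictions to $Z$ satisfy $\dim U_X|_Z\ge r$.
\end{itemize}
Some entries of $c$ may be zero. Since $F_{X,c}\in U_X$, the rank is at most $(n+1)N-1$.

\begin{proposition}\label{prop:cert}
Let $g\in C^\infty(\R)$ be non-polynomial. Unless $g$ is exponential and $n=1$, there is a certificate of rank $\nu-1$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:smooth} from Proposition~\ref{prop:cert}]
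If $g$ is exponential and $n=1$, then $\tN<N$ and every $X$ is a counterexample. Otherwise take a certificate and nodes $a_1,\dots,a_{\tN}\in Z$ with independent $\Psi_X(a_i)$. The substitution
\[
x\mapsto p+\varepsilon x,\qquad (w,b)\mapsto(w/\varepsilon,\ b-w\cdot p/\varepsilon)
\]
preserves every $t_j$ and this independence, so we may assume $X\in\Omega^N$. Perturb $(X,c)$ so that all $c_j\neq0$ and, if $N\le n$, the inputs are linearly independent. Since $\nabla F_{X,c}(a_i)\ne0$, the perturbed function has a zero close to each $a_i$. Lemma~\ref{lem:ift} applies to these zeros.
\end{proof}

The rest of the section proves Proposition~\ref{prop:cert}. Most cases reduce to dimension one.

\begin{lemma}\label{lem:lift}
Let $(X,c,Z)$ be a certificate of rank $r$ in dimension one, and let the $N$ functions $wg'(t_j)$ be linearly independent on $Z$. Then there is a certificate of rank $r+(n-1)N$ in dimension $n$. The independence hypothesis is automatic if $r=2N-1$.
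\end{lemma}

\begin{proof}
Place the inputs on the first axis and use the cylinder $\{(w_1,b)\in Z\}$. On it, the new space is the direct sum of $U_X|_Z$ and the spaces $w_k\spn\{g'(t_j)\}_j$ for $2\le k\le n$, each of dimension $N$. If $r=2N-1$, every relation among the $2N$ entries of $\Psi_X$ on $Z$ is a multiple of $F_{X,c}=0$, which does not involve the functions $wg'(t_j)$.
\end{proof}

\subsection{The case of two inputs}

Call $g$ \emph{special} on an interval where $g\ne0$ if it is a polynomial there, or has the form $\pm e^q$ or $\pm q^\gamma$ with $\gamma\in\R$ and $q$ a polynomial of degree at most $2$ (positive in the last case).

\begin{lemma}\label{lem:special}
If $g\in C^\infty(\R)$ is not polynomial, exponential, Gaussian or multiquadric, then $g$ is not special on some component of $\{gg'\ne0\}$.
\end{lemma}

\begin{proof}
We first note that if $g=\pm q^\gamma$ on an interval and is not a polynomial there, then $q$ does not vanish at an endpoint $e$. Indeed, a zero of multiplicity $m$ gives $|g(t)|\asymp|t-e|^{m\gamma}$, so smoothness forces $m\gamma$ to be a nonnegative integer. For both $m=1$ and $m=2$, this makes $g$ a polynomial on the interval.

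The set $\{gg'\ne0\}$ is nonempty. Suppose that $g$ is special on all its components. Fix one, and let $J$ be the largest open interval containing it on which $g$ is analytic. By the observation above, $g$ is given on $J$ by a single nonconstant formula of one of the three types, and this formula is analytic at any finite endpoint $e$ of $J$. Hence $gg'$ does not vanish to infinite order at $e$, and so has no zeros in a punctured neighbourhood of $e$. Therefore $g$ is special on the other side of $e$ as well, with a formula analytic at $e$. The two formulas have the same Taylor series at $e$, which contradicts the maximality of $J$.

Thus $J=\R$, and $g$ is a polynomial, or $\pm e^q$, or $\pm q^\gamma$ with $q>0$ on $\R$. All of these were excluded.
\end{proof}

The next lemma explains where the exceptional activations come from.

\begin{lemma}\label{lem:two}
Let $g\in C^\infty$ satisfy $gg'\ne0$ on an open interval $I_0$ on which it is not special. Then there are a bounded open interval $I\subset I_0$, a smooth zero-free function $\omega$ on $\overline I$, and a constant $C>0$, such that:
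\begin{enumerate}
\item $g$ is not a polynomial on $I$;
\item $b+\omega(b)\in I_0$ and $g(b+\omega(b))=Cg(b)$ for $b\in I$;
\item $g(b)$, $\omega(b)g'(b)$ and $\omega(b)g'(b+\omega(b))$ are linearly independent on $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $L=\log|g|$ has a smooth inverse $\psi$ on $L(I_0)$. There is a compact interval $\Sigma\subset L(I_0)$ such that $g$ is not special on $\psi(\Sigma)$. Otherwise $g$ would be analytic on $I_0$, and special there by analytic continuation.

For small $h\ne0$, let $s$ range over an open interval slightly larger than $\Sigma$, and put
\[
b=\psi(s-h),\qquad \omega(b)=\psi(s+h)-\psi(s-h).
\]
The range $I$ of $b$ contains $\psi(\Sigma)$, so 1 and 2 hold with $C=e^{2h}$. Set $p=\psi'$ and
\[
R(s,h)=\frac{\psi(s+h)-\psi(s-h)}{2h\,p(s+h)}.
\]
After division by $g(b)$, the functions in 3 are nonzero multiples of $1$, $R(s,-h)$ and $R(s,h)$. Suppose that these are dependent on $\Sigma$ along a sequence $h\to0$. We claim that $u=p'/p$ then satisfies
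\begin{equation}\label{eq:riccati}
u'=2u^2-3\kappa u+\kappa^2\quad\text{on }\Sigma
\end{equation}
for some constant $\kappa$. If $u$ is constant, take $\kappa=u$. Assume now that it is not.

Let $P_k=p^{(k)}/p$ and $Q_k=p\,(1/p)^{(k)}$. Then $P_0=Q_0=1$, $P_{k+1}=P_k'+uP_k$ and $Q_{k+1}=Q_k'-uQ_k$. Uniformly on $\Sigma$, Taylor's formula gives
\[
R=\Bigl(1+\frac{h^2P_2}{6}+\frac{h^4P_4}{120}\Bigr)\sum_{k=0}^4\frac{h^kQ_k}{k!}+O(h^5)=1+\sum_{k=1}^4h^kR_k+O(h^5),
\]
where
\[
R_1=-u,\quad R_2=\frac{2u^2-u'}{3},\quad R_3=\frac{Q_3-uP_2}{6},\quad R_4=\frac{P_4+10P_2Q_2+5Q_4}{120}.
\]
Along our sequence, the constant $1$ and the functions
\begin{align*}
R^-&=\frac{R(s,h)-R(s,-h)}{2h}=R_1+h^2R_3+O(h^3),\\
R^+&=\frac{R(s,h)+R(s,-h)-2}{2h^2}=R_2+h^2R_4+O(h^3)
\end{align*}
are dependent. Dependence passes to uniform limits, so $1,R_1,R_2$ are dependent. Hence there are constants $\alpha,\beta$ with
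\[
u'=2u^2+\alpha u+\beta,\qquad R_2=\tfrac\alpha3R_1-\tfrac\beta3 .
\]
The functions $1$, $R^-$ and $h^{-2}(R^+-\frac\alpha3R^-+\frac\beta3)$ are dependent too. In the limit,
\begin{equation}\label{eq:second}
R_4-\tfrac\alpha3R_3\in\spn\{1,u\}.
\end{equation}
Writing $\equiv$ for equality modulo $\spn\{1,u\}$, the recursions give
\begin{align*}
P_2&=3u^2+\alpha u+\beta,\\
P_3&=15u^3+9\alpha u^2+(\alpha^2+7\beta)u+\alpha\beta,\\
P_4&\equiv105u^4+90\alpha u^3+(21\alpha^2+66\beta)u^2,\\
Q_2&=-u^2-\alpha u-\beta,\\
Q_3&=-3u^3-3\alpha u^2-(\alpha^2+\beta)u-\alpha\beta,\\
Q_4&\equiv-15u^4-18\alpha u^3-(7\alpha^2+10\beta)u^2.
\end{align*}
Consequently
\[
R_3\equiv-u^3-\tfrac23\alpha u^2,\qquad R_4\equiv-\tfrac13\alpha u^3-\tfrac15(\alpha^2+\beta)u^2,\qquad R_4-\tfrac\alpha3R_3\equiv\frac{\alpha^2-9\beta}{45}\,u^2 .
\]
Since $1,u,u^2$ are independent, \eqref{eq:second} forces $\alpha^2=9\beta$. This is \eqref{eq:riccati} with $\kappa=-\alpha/3$.

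Finally, $u=-L''/L'^2$ and $u'=2u^2-L'''/L'^3$, with the derivatives of $L$ evaluated at $\psi(s)$. So \eqref{eq:riccati} reads
\[
L'''+3\kappa L'L''+\kappa^2L'^3=0 .
\]
This says $(e^{\kappa L})'''=0$ if $\kappa\ne0$, and $L'''=0$ if $\kappa=0$. Thus $g$ is special on $\psi(\Sigma)$, a contradiction. Hence 3 holds for all small $h\neq0$.
\end{proof}

\subsection{Adding further inputs}

We keep the curve $w=\omega(b)$ and add inputs with coefficient $c_j=0$. Each of them can be chosen to raise the rank by two.

\begin{lemma}\label{lem:add}
Let $I$ be a bounded open interval on which $g\in C^\infty(\R)$ is not a polynomial. Let $\omega$ be smooth and zero-free on $\overline I$, and not affine. Put $f_x(b)=g(b+x\omega(b))$. For every finite-dimensional space $E$ of functions on $I$, there is an $x\in\R$ such that $f_x$ and $\partial_xf_x$ are linearly independent modulo $E$.
\end{lemma}

\begin{proof}
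Choose a compact interval $I'\subset I$ on which $g$ is not a polynomial. Choose $\eta>0$ such that, for $|x|<\eta$, we have $1+x\omega'>0$ on $I$ and $I'\subset\{b+x\omega(b):b\in I\}$.

\emph{Claim: for every nonempty open interval $J\subseteq(-\eta,\eta)$, the functions $f_x$, $x\in J$, span a space of infinite dimension.}

Suppose not. Since row rank equals column rank, the functions $\phi_b(x)=g(b+x\omega(b))$ on $J$ span a finite-dimensional space $V$. This space is closed under pointwise limits, so it contains every $\partial_b^k\phi_b$. With $t=b+x\omega(b)$, the chain rule gives
\[
\partial_b^k\phi_b(x)=(1+x\omega'(b))^kg^{(k)}(t)+\sum_{l<k}\pi_{k,l,b}(x)\,g^{(l)}(t),
\]
where the $\pi_{k,l,b}$ are polynomials. Fix $b$. A nontrivial relation among these functions is a linear differential equation for $g$, with polynomial coefficients, on $T_b=b+\omega(b)J$. If $\omega'(b)=0$, its leading coefficient has no complex zero. Otherwise the only possible zero is
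\[
t^*(b)=b-\omega(b)/\omega'(b)\notin T_b .
\]
So $g$ is analytic on $T_b$, and for $\omega'(b)\neq0$ it extends holomorphically to the simply connected domain $D_b=\C\setminus\{t^*(b)+iy:y\ge0\}$.

As $\omega$ is not affine, $\omega'\omega''\ne0$ at some point, and there $(t^*)'=\omega\omega''/\omega'^2\ne0$. We can therefore pick $b,b'$ with $t^*(b)\ne t^*(b')$ and $T_b\cap T_{b'}\ne\emptyset$. The set $D_b\cap D_{b'}$ is connected and $D_b\cup D_{b'}=\C$, so the two extensions define an entire function $G$. Now $g$ is analytic on the interval $\bigcup_{b\in I}T_b$, which contains $I'$. Hence $G=g$ on $I'$, and $G$ is not a polynomial.

Take more than $\dim V$ points $b_i\in I$ at which the numbers $|\omega(b_i)|$ are distinct. The functions $G(b_i+\omega(b_i)z)$ satisfy a nontrivial linear relation on $J$, and thus on $\C$. Solve it for the term with the largest $|\omega(b_i)|$ among those that occur. For $M(\varrho)=\max_{|z|\le\varrho}|G(z)|$, this gives constants $\theta>1$ and $K$ with $M(\theta\varrho)\le KM(\varrho)$ for all large $\varrho$. So $G$ has polynomial growth, and is a polynomial by Liouville's theorem. This contradiction proves the claim.

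Below, $\ell_1$ and $\ell_2$ are finite linear combinations of point evaluations. By the claim, some $x_0\in(-\eta,\eta)$ has $f_{x_0}\notin E$. Choose $\ell_1$ vanishing on $E$ with $\ell_1(f_{x_0})=1$, and an open interval $J\subseteq(-\eta,\eta)$ around $x_0$ on which $\ell_1(f_x)\ne0$. By the claim again, some $x'\in J$ has $f_{x'}\notin E+\R f_{x_0}$. Choose $\ell_2$ vanishing on $E+\R f_{x_0}$ with $\ell_2(f_{x'})=1$. The quotient $\ell_2(f_x)/\ell_1(f_x)$ is not constant on $J$. At a point where its derivative is nonzero,
\[
\ell_1(f_x)\,\ell_2(\partial_xf_x)-\ell_2(f_x)\,\ell_1(\partial_xf_x)\ne0 .
\]
Both functionals vanish on $E$, so the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cert} when $g$ is not exponential, Gaussian or multiquadric]
Take $I,\omega,C$ from Lemmas~\ref{lem:special} and~\ref{lem:two}. In dimension one, let $x_1=0$, $x_2=1$, $c=(-C,1,0,\dots,0)$ and $Z=\{(\omega(b),b):b\in I\}$. On $Z$ we have $F_{X,c}=0$, $g(t_1)\neq0$ and $\partial_wF_{X,c}=g'(t_2)\ne0$. In particular, $Z$ is relatively open in the zero set. By Lemma~\ref{lem:two}, the first two inputs contribute dimension $3$ to $U_X|_Z$.

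Differentiating $g(b+\omega)=Cg(b)$ gives $(1+\omega')g'(b+\omega)=Cg'(b)$. By part 3 of Lemma~\ref{lem:two}, $\omega$ is therefore not affine. We now choose $x_3,\dots,x_N$ successively by Lemma~\ref{lem:add}, with $E$ the space contributed by the previous inputs. Each new input differs from the previous ones and adds two dimensions, since $f_{x_j}=g(t_j)$ and $\partial_xf_{x_j}=wg'(t_j)$ on $Z$. This gives rank $2N-1$, and Lemma~\ref{lem:lift} gives rank $(n+1)N-1$.
\end{proof}

\subsection{The exceptional activations}

We complete the proof of Proposition~\ref{prop:cert} by explicit constructions. We use two standard facts, both seen by analytic continuation to the singular points. For $\lambda>0$, the functions $1$, $\log y$ and $\log(\lambda-y)$ are linearly independent over $\R[y]$. Powers $(y-y_0)^\alpha$ with distinct exponents outside $\{0,1,2,\dots\}$ are linearly independent modulo functions holomorphic at $y_0$. The standard basis of $\R^n$ is $e_1,\dots,e_n$.

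\subsubsection*{Exponential activation}

For $N=2$, take $x_1=0$, $x_2=e_1$ and $Z=\{w_1=1\}$, the zero set of $g(t_2)-e\,g(t_1)$. Then $U_X|_Z=e^b\spn\{1,w_2,\dots,w_n\}$ has dimension $n=\nu-1$.

For $n\ge2$ and $N\ge3$, take the inputs $0,e_1,2e_1,\dots,(N-2)e_1$ and $e_2$. Let $Z$ be the zero set of $e^b(e^{w_1}+e^{w_2}-1)$, and put $y=e^{w_1}$. Then $e^{-b}U_X|_Z$ is spanned by the products of $1,y,\dots,y^{N-2}$ with $1,\log y,\log(1-y),w_3,\dots,w_n$. Its dimension is $(n+1)(N-1)=\nu-1$.

\subsubsection*{Gaussian activation}

Let $g(t)=e^{\epsilon t^2}$ with $\epsilon=\pm1$, and work first in dimension one. For $N=2$, take the inputs $\pm1$ and $Z=\{wb=1,\ w>0\}$, on which $g(b+w)-e^{4\epsilon}g(b-w)$ vanishes with nonzero gradient. On $Z$, the functions $wg'(b\pm w)=2\epsilon(1\pm w^2)g(b\pm w)$ are independent. Lemma~\ref{lem:lift} gives rank $2n$.

For $N\ge3$, take the inputs $-1,0,1,\dots,N-2$. The functions $p_\pm=\epsilon(w^2\pm2wb)$ map $\{w>0\}$ diffeomorphically onto the half-plane $\epsilon(p_++p_-)>0$, and
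\[
g(wx+b)=g(b)\exp\Bigl(\tfrac{x(x+1)}2p_++\tfrac{x(x-1)}2p_-\Bigr).
\]
Let $F_{X,c}=g(b-w)-3g(b)+g(b+w)$, and let $Z$ be an open arc of its zero curve $e^{p_+}+e^{p_-}=3$ in this half-plane. Such an arc exists because $y(3-y)$ takes values on both sides of $1$ for $0<y<3$. With $y=e^{p_+}$, the entries of $\Psi_X/g(b)$ on $Z$ are
\[
m_x=y^{x(x+1)/2}(3-y)^{x(x-1)/2},\qquad m_x\bigl[(x+\tfrac12)\log y+(x-\tfrac12)\log(3-y)\bigr].
\]
The polynomial $m_x$ has degree $x^2$, so the only relation among the $m_x$, up to a factor, is $m_{-1}-3m_0+m_1=0$. In any relation among all the entries, the coefficients $v_x$ of the entries of the second kind satisfy $\sum v_xm_x=\sum xv_xm_x=0$. The first equation makes $v$ a multiple of $c$, and the second then gives $v=0$. So the rank is $2N-1$, and Lemma~\ref{lem:lift} gives rank $(n+1)N-1$.

\subsubsection*{Multiquadric activation}

Let $g(t)=(1+t^2)^\gamma$, and again start in dimension one. Write an input as $x=\sigma/(1-\sigma)$ with $0<|\sigma|<1$. Then $g(wx+b)=(1-\sigma)^{-2\gamma}K_\sigma^\gamma$, where
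\[
K_\sigma=A+2\sigma z+\sigma^2B,\qquad A=1+b^2,\quad B=1+(w-b)^2,\quad z=b(w-b)-1 .
\]
Choose $0<\sigma_2<\dots<\sigma_N<1$ and $\sigma_1=-\sigma_2$. We have
\[
K_\sigma^\gamma-K_{-\sigma}^\gamma=z\,\Phi_\sigma,\qquad \Phi_\sigma=2\gamma\sigma\int_{-1}^1(A+2\tau\sigma z+\sigma^2B)^{\gamma-1}d\tau ,
\]
and $\Phi_\sigma$ is analytic and zero-free. Thus $F=z\Phi_{\sigma_2}$ has the form $F_{X,c}$, and it vanishes with $\partial_wF\ne0$ on $Z=\{w=b+1/b,\ b>0\}$.

On $Z$ we have $K_\sigma=B(y+\sigma^2)$ with $y=b^2$. Up to nonzero constants, $g(t_j)$ and $wg'(t_j)=\partial_xg(wx+b)|_{x=x_j}$ restrict to
\[
B^\gamma(y+\sigma_j^2)^\gamma\qquad\text{and}\qquad B^\gamma\bigl[(y+\sigma_j^2)^\gamma+\sigma_j(1-\sigma_j)(y+\sigma_j^2)^{\gamma-1}\bigr].
\]
Hence
\begin{equation}\label{eq:mq}
U_X|_Z=B^\gamma\spn\bigl\{(y+\sigma_j^2)^\gamma,\ (y+\sigma_j^2)^{\gamma-1}:2\le j\le N\bigr\}
\end{equation}
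has dimension $2N-2$. The $wg'(t_j)$ are independent on $Z$, because $\sigma_1(1-\sigma_1)\ne\sigma_2(1-\sigma_2)$. Lemma~\ref{lem:lift} gives rank $(n+1)N-2$. This is $\nu-1$ if $N=2$, or if $\gamma=-1$ and $n=1$.

In the remaining cases $N\ge3$, and we need one more dimension. We obtain it by moving $Z$. Put $\rho=(\partial_\sigma\Phi_\sigma/\Phi_\sigma)|_{\sigma=\sigma_2}$. Then
\[
\rho F=\partial_\sigma(K_\sigma^\gamma-K_{-\sigma}^\gamma)\big|_{\sigma=\sigma_2}\in U_X,\qquad \rho|_Z=\frac1{\sigma_2}+\frac{2(\gamma-1)\sigma_2}{y+\sigma_2^2}.
\]
Suppose that $U^+=U_X+\R\,\rho\,g(t_N)$ has dimension $r$ on $Z$, or on the cylinder over $Z$ in dimension $n$. Choose $r$ points that witness this, and a relatively compact connected open piece of the hypersurface containing them. For small $\varepsilon\ne0$, the implicit function theorem moves this piece to a nearby graph $Z_\varepsilon$ on which $F+\varepsilon g(t_N)$ vanishes with nonzero gradient. By continuity, $\dim U^+|_{Z_\varepsilon}\ge r$. But on $Z_\varepsilon$ we have $\rho\,g(t_N)=-\rho F/\varepsilon$, so $U^+|_{Z_\varepsilon}=U_X|_{Z_\varepsilon}$. We thus get a certificate of rank $r$, and it remains to compute $r$.

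Let $\gamma\ne-1$. The continuation of $B^{-\gamma}\rho\,g(t_N)$ has a simple pole at $y=-\sigma_2^2$, while neither $\gamma$ nor $\gamma-1$ equals $-1$. So $\rho\,g(t_N)$ is not in the space \eqref{eq:mq}. We get rank $2N-1$ in dimension one, and Lemma~\ref{lem:lift} applies.

Let $\gamma=-1$ and $n\ge2$. Keep the first $N-1$ inputs on the first axis and take $x_N=e_2$, so that $t_N=w_2+b$. On the cylinder over $Z$, the first $N-1$ inputs contribute a space $E$ of dimension $(n+1)(N-1)-2$, whose members are affine in $w_2$. Suppose that
\[
(\alpha+\beta\rho)\,g(t_N)+(v\cdot w)\,g'(t_N)\in E .
\]
This function tends to $0$ as $w_2\to\infty$, so it vanishes identically on the cylinder. Setting $t_N=0$ gives $\alpha+\beta\rho=0$. As $\rho$ is not constant, $\alpha=\beta=0$, and then $v=0$. Hence $r=\dim E+n+2=(n+1)N-1$. This completes the proof of Proposition~\ref{prop:cert}.\qed

\section{The random choice of weights and biases does not avoid the counterexamples}\label{sec:random}

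\subsection{Arbitrary densities and arbitrary regions of inputs}

The certificates above use particular inputs and nodes. For an analytic activation they can be moved to any prescribed region.

\begin{proposition}\label{prop:move}
Let $g$ be analytic and admit a certificate of rank $r$. For every absolutely continuous law $\mu$ and every $\X$, there is a certificate $(X,c,Z)$ of rank $r$ such that $X\in\X$, all $c_j\ne0$, and $Z\cap\supp\mu$ has positive surface measure.
\end{proposition}

\begin{proof}
Write $F=F_{X,c}$. The vector fields $(\partial_kF)\partial_l-(\partial_lF)\partial_k$ on the space of nodes are tangent to the level sets of $F$, and span their tangent spaces where $\nabla F\ne0$. Let $Z$ be a connected open piece of $\{F=0,\ \nabla F\ne0\}$ and let $a\in Z$. An analytic function $f$ vanishes on $Z$ if and only if $(Df)(a)=0$ for all finite products $D$ of these fields, including the empty product. Therefore
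\[
\dim U_X|_Z=\dim\spn\{(D\Psi_X)(a)\}_D .
\]
So some $r\times r$ minor $\Delta(X,c,a)$ of these vectors is nonzero at a point of the given certificate. It is analytic in all variables and polynomial in $c$.

Put $c'=(c_2,\dots,c_N)$ and $\chi=-\sum_{j\ge2}c_jg(t_j)/g(t_1)$, so that $F=g(t_1)(c_1-\chi)$ where $g(t_1)\ne0$. Substitute $c_1=\chi$ in each of
\[
\Delta,\quad|\nabla F|^2,\quad g(t_1),\quad c_1,\ \dots,\ c_N,
\]
and clear denominators by powers of $g(t_1)$. The results are analytic functions of $(X,c',a)$ on a Euclidean space, and none is identically zero. For the first three this is witnessed by the certificate, and for the others it is clear. Hence their product $\Xi$ is not identically zero. Fix $X\in\X$ and $c'$ such that $\Xi(X,c',\cdot)\not\equiv0$.

The support of $\mu$ has positive Lebesgue measure, so it has a density point $a^*$ at which $\Xi\ne0$. There $\nabla\chi\ne0$. Choose analytic coordinates that map a neighbourhood of $a^*$ inside $\{\Xi\ne0\}$ onto a cube, with $\chi$ as first coordinate. Each slice $\{\chi=c_1\}$ of the cube is a certificate of rank $r$ with all $c_j\ne0$. By Fubini's theorem, some slice meets $\supp\mu$ in a set of positive surface measure.
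\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $\tN<\nu$]
If $g$ is exponential and $n=1$, every layer fails. Otherwise, Propositions~\ref{prop:cert} and~\ref{prop:move} give a certificate $(X,c,Z)$ of rank $\nu-1\ge\tN$. By analyticity, the nodes $a\in Z$ with $\Psi_X(a)$ in a given subspace of dimension less than $\tN$ form a null subset of $Z$. Choosing nodes one at a time, we see that almost every layer in $Z^{\tN}$ has independent vectors $\Psi_X(a_i)$. By Lemma~\ref{lem:ift}, such a layer is interior to $W(\X)$. One of these layers lies in $(\supp\mu)^{\tN}$, and all its neighbourhoods have positive probability. Thus $\Pr(W(\X))>0$.

For the last assertion, draw the nodes independently from a density on $Z$, and add independent Gaussian noise of covariance $\varepsilon^2I$. The resulting law is absolutely continuous. Before the noise is added, the layer is almost surely interior to $W(\X)$. Hence $\Pr(W(\X))\to1$ as $\varepsilon\to0$.
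\end{proof}

\subsection{Periodic activations}

For periodic activations and unrestricted inputs, failure below the threshold is almost sure for every density.

\begin{theorem}\label{thm:periodic}
Let $g\in C^\infty(\R)$ be periodic and nonconstant, and let $\tN<(n+1)N$. Then Lebesgue-almost every hidden layer has a counterexample in $(\R^n)^N$.
\end{theorem}

\begin{proof}
Here $\nu=(n+1)N$. The proof of Theorem~\ref{thm:smooth} gives $X^0$, $c^0$ and nodes $(\mathbf w_i^0,b_i^0)$ satisfying the hypotheses of Lemma~\ref{lem:ift}. Put $\tau^0_{ij}=\mathbf w_i^0\cdot x_j^0+b_i^0$. For an arbitrary layer $(\mathbf w_i,b_i)_i$, consider the equations
\begin{equation}\label{eq:phases}
\sum_{j=1}^Nc_j\,g(\tau_{ij}+\mathbf w_i\cdot y_j)=0,\qquad i=1,\dots,\tN,
\end{equation}
in the unknowns $c\in\R^N$ and $y_1,\dots,y_N\in\R^n$. For $\tau=\tau^0$ they have the solution $(c^0,0)$, whatever the weights. The Jacobian at this solution is polynomial in the weights. It has rank $\tN$ at $(\mathbf w_i^0)_i$, and hence for almost all weights. For such weights and all $\tau$ near $\tau^0$, the system \eqref{eq:phases} has a solution with $c\ne0$ and all $|y_j|<1$.

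For almost all weights, no nontrivial integer combination of the $\mathbf w_i$ vanishes. By Kronecker's theorem, the map $x\mapsto(\mathbf w_i\cdot x+b_i)_i$, reduced modulo the period, then enters every nonempty open subset of the torus at arbitrarily large $x$. So there are points $u_1,\dots,u_N$ at mutual distances greater than $2$ such that $(\mathbf w_i\cdot u_j+b_i)_{ij}$ is congruent to some $\tau$ near $\tau^0$. The distinct points $x_j=u_j+y_j$ form a counterexample.
\end{proof}

\section{An ELM that learns all datasets at once exists}\label{sec:upper}

The next lemma is the dimension count of \cite{Sontag,Amir}, in the form we need.

\begin{lemma}\label{lem:count}
Let $\Theta$ be a smooth manifold of dimension $d<\tN$, and let $\mathcal A\subseteq\R^{n+1}$ be open. Suppose that $Y\subseteq\Theta\times\mathcal A$ is covered by countably many sets $\{G=0,\ \nabla_aG\ne0\}$ with $G\in C^1$. Then the layers for which some $\theta$ satisfies $(\theta,a_i)\in Y$ for all $i$ form a null set. The hypothesis holds for the zero set of a smooth function $F(\theta,a)$ if no $F(\theta,\cdot)$ has a zero of infinite order.
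\end{lemma}

\begin{proof}
For each choice $G_1,\dots,G_{\tN}$, the conditions $G_i(\theta,a_i)=0$ and $\nabla_aG_i(\theta,a_i)\ne0$ define a $C^1$ manifold of dimension $d+n\tN<(n+1)\tN$. Its projection to the space of layers is null. For the last statement, let $G$ run through all partial derivatives of $F$ with respect to $a$, including $F$ itself.
\end{proof}

Let $c\ne0$, and choose $v\in\R^n$ with the numbers $v\cdot x_j$ distinct. If $\partial_v$ is the derivative with respect to $w$ in the direction $v$, then
\begin{equation}\label{eq:vandermonde}
\partial_v^k\,\partial_b^{N-1-k}F_{X,c}=\sum_jc_j\,(v\cdot x_j)^k\,g^{(N-1)}(t_j),\qquad0\le k<N .
\end{equation}
By Vandermonde's determinant, these cannot all vanish at a node where every $g^{(N-1)}(t_j)\ne0$. So, for non-polynomial analytic $g$, the function $F_{X,c}$ is not identically zero and has no zero of infinite order.

\begin{proof}[Proof of Theorem~\ref{thm:main} for $\tN\ge\nu$]
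Apply Lemma~\ref{lem:count} with $\theta=(X,c)$ and $|c|=1$. Then $d=(n+1)N-1$, which settles the case $\nu=(n+1)N$. In the other cases we describe the zero sets by fewer parameters.

\emph{Exponential activation.} Translating all inputs does not change the zero set. So we may fix $x_1=0$, and $d=(n+1)(N-1)$. For $N=2$, a nonempty zero set is a hyperplane $\{w\cdot v=\lambda\}$ with $|v|=1$, so $d=n$. For $n=1$, a nonzero sum $\sum_jc_je^{wx_j}$ has at most $N-1$ real zeros by Rolle's theorem, while the weights are almost surely distinct.

\emph{Gaussian or multiquadric activation with $N=2$.} For a multiquadric, a nonempty zero set has the equation $1+t_1^2=\kappa^2(1+t_2^2)$ with $\kappa>0$. Dividing by $1+\kappa$ turns it into
\[
(w\cdot v+\lambda b)(w\cdot\xi+b)+\lambda=0,\qquad v=x_1-\kappa x_2,\quad\lambda=1-\kappa,\quad\xi=\frac{x_1+\kappa x_2}{1+\kappa}.
\]
For a Gaussian, the equation says that $t_1^2-t_2^2$ is constant, and takes the form $(w\cdot v)(w\cdot\xi+b)+\lambda=0$. In both cases $(v,\lambda)\ne0$ can be scaled to unit length, and the left side is a nonzero polynomial in $(w,b)$. So $d=2n$.

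\emph{Cauchy activation with $n=1$.} Almost surely all nodes lie in $\mathcal A=\{w\ne0\}$, which $\zeta=(i-b)/w$ maps diffeomorphically onto $\C\setminus\R$. There
\[
wF_{X,c}=\operatorname{Im}\sum_j\frac{c_j}{x_j-\zeta}=\operatorname{Im}\frac{P(\zeta)}{Q(\zeta)},
\]
where $Q=\prod_j(\zeta-x_j)$ and $P\ne0$ is a real polynomial of some degree $k<N$. The zero set is $\{\operatorname{Im}(P(\zeta)\overline{Q(\zeta)})=0\}$. It is unchanged if we rescale $P$ or add a real multiple of $P$ to $Q$. So we may take $P$ monic of degree $k$, and $Q$ monic of degree $N$ with no term in $\zeta^k$. For each $k$, this leaves $k+N-1\le2N-2$ parameters. The quotient $P/Q$ is nonconstant, hence not real on any open set, and Lemma~\ref{lem:count} applies.
\end{proof}

Together with Theorem~\ref{thm:periodic}, this gives a zero--one law, which covers random Fourier features.

\begin{corollary}
Let $g$ be analytic, periodic and nonconstant, and let the nodes be independent with a common density. The probability that the hidden layer learns every $N$ samples with distinct inputs in $\R^n$ is $0$ if $\tN<(n+1)N$, and $1$ otherwise.
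\end{corollary}

\section{Relationship with the results of \cite{PMOAN}}\label{sec:relation}

\subsection{Linearly independent inputs}

The theorem recalled in Section~\ref{sec:prelim} can be made uniform in the data. This costs a factor $n+1$ in the width, and the factor cannot be lowered.

\begin{corollary}\label{cor:source}
Let $2\le N\le n$, let $\X$ be the set of linearly independent $N$-tuples, and let $g\in C^1$ have countably many critical points. If $\tN\ge(n+1)N$, then $W(\X)$ is null. If $\tN<(n+1)N$, and $g$ is $C^\infty$ and not polynomial, exponential, Gaussian or multiquadric, then $W(\X)$ has nonempty interior.
\end{corollary}

\begin{proof}
For $X\in\X$ and $|c|=1$, the vector $\nabla_wF_{X,c}=\sum_jc_jg'(t_j)x_j$ vanishes only if some $t_j$ is a critical point $\tau$ of $g$. So Lemma~\ref{lem:count} applies with $d=(n+1)N-1$ and the countably many functions $G=F_{X,c}$ and $G=t_j-\tau$. The second statement follows from Theorem~\ref{thm:smooth}.
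\end{proof}

\subsection{A smooth activation for which no width suffices}

Our upper bounds assume either analyticity or linear independence. One cannot drop both, even for an activation that behaves well on each single dataset. The null set below adapts constructions of Erd\H{o}s and Kakutani \cite{EK} and of Davies, Marstrand and Taylor \cite{DMT}.

\begin{proposition}
There is a $g\in C^\infty(\R)$ with $g'\ge1/2$ that has the following properties in every dimension $n$.
\begin{enumerate}
\item For any fixed $N$ distinct inputs, $\mathbf H$ is invertible for almost every layer with $N$ nodes.
\item Every hidden layer with nonzero weight vectors, of any width, has a counterexample with three inputs.
\end{enumerate}
\end{proposition}

\begin{proof}
For $m\ge3$, let $K_m$ be the closed set of $t$ with $\operatorname{dist}(k!\,t,\mathbb Z)\ge1/k$ for all $k\ge m$. For $t$ uniform in $[0,1]$, the fractional part of $k!\,t$ is less than $1/(k+1)$ exactly when the corresponding factorial digit of $t$ is zero. These events are independent, with probabilities $1/(k+1)$. By the Borel--Cantelli lemma, $K_m$ is null. Hence $K=\bigcup_m\bigl(K_m\setminus(-m,m)\bigr)$ is closed and null.

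Consider affine functions $\lambda_is+b_i$, $i\le\tN$, with $0<\lambda\le|\lambda_i|\le\Lambda$. In a closed interval of length $\ell_k=1/(\Lambda k!)$, the points $s$ at which some $\lambda_is+b_i$ violates the $k$th condition lie in at most $2\tN$ open intervals. Their total length is at most $4\tN\Lambda\ell_k/(k\lambda)$. For large $k$, what remains contains a closed interval of length $\ell_k/(4\tN+2)\ge\ell_{k+1}$. By nesting, for large $m$ every closed interval of length $\ell_m$ contains an $s$ with all $\lambda_is+b_i\in K_m$. So there are arbitrarily large $s$ with all $\lambda_is+b_i\in K$. In particular, the symmetric set $K$ is unbounded in both directions.

Let $\phi=0$ on $K$. On the $l$th complementary interval $(\alpha,\beta)$, let
\[
\phi(t)=\varepsilon_l\exp\Bigl(-\frac1{(t-\alpha)(\beta-t)}\Bigr).
\]
If the $\varepsilon_l>0$ are small enough, then $\phi\in C^\infty$ and $|\phi'|\le1/2$. Put $g(t)=t+\phi(t)$.

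On each complementary interval, $g$ is analytic and non-polynomial, so $g^{(N-1)}\ne0$ almost everywhere. For fixed $X$, the nodes with all $g^{(N-1)}(t_j)\ne0$ thus form an open set $\mathcal A$ of full measure. Statement 1 follows from \eqref{eq:vandermonde} and Lemma~\ref{lem:count}, with $\Theta=\{|c|=1\}$.

For statement 2, choose $v$ with all $\lambda_i=\mathbf w_i\cdot v\ne0$, and distinct $s_1,s_2,s_3$ with all $\lambda_is_j+b_i\in K$. For the inputs $x_j=s_jv$, the matrix $\mathbf H=(\lambda_is_j+b_i)$ has rank at most $2$.
\end{proof}

\subsection{The dataset $S$}

The dataset $S$ of \cite[Example 1]{PMOAN} has $400$ distinct inputs on the line. Take the logistic sigmoid and independent nodes with a common density. Lemma~\ref{lem:count} with $X$ fixed recovers the known fact that $400$ nodes learn $S$ almost surely in exact arithmetic. So the failure observed on $S$ is not caused by exact singularity of $\mathbf H$.

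Exact counterexamples nevertheless lie arbitrarily close to $S$. By Theorem~\ref{thm:main}, for every $\varepsilon>0$, a layer with $799$ nodes has positive probability of failing on some dataset whose inputs and targets are within $\varepsilon$ of those of $S$. A layer with $800$ nodes almost surely learns every dataset with $400$ distinct inputs on the line.

\section{Conclusion}\label{sec:concl}

For non-polynomial analytic activations, the assertion that a random hidden layer learns $N$ arbitrary samples has two readings. If the samples are fixed first, $N$ nodes suffice. If the layer must almost surely serve all samples, exactly $\nu(g,n,N)$ nodes are needed. This number is $(n+1)N$, apart from the listed cases with exponential, Gaussian and multiquadric activations.

All our statements concern exact rank, and they say nothing about conditioning in finite precision. They also do not exclude that a specially chosen layer with fewer nodes has no counterexample. For a non-periodic activation and a prescribed density, we have shown that the probability of failure below the threshold is positive, but we have not estimated it. Its behaviour as $N\to\infty$, for the sigmoid with Gaussian nodes, remains open.

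\end{document}
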